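# A Short Proof of Existence and Uniqueness for a Non-Local PDE Traffic Flow Model on a Ring-Road

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper gives a short proof of a theorem of Karafyllis, Theodosis and Papageorgiou for a non-local conservation law on a ring-road. If the speed operator is continuous and admits their smooth discrete approximation, then every positive periodic initial density of class $W^{2,\infty}$ generates a unique global classical solution, which stays in $W^{2,\infty}$ and between the extreme initial values. The proof adds the same damping term to both sides of the equation, which turns every Picard iterate into an average of numbers lying between those values. A single contraction on an arbitrary time interval then gives all conclusions. The same device yields exponential convergence to the uniform profile in the sup norm, without smallness of the initial deviation, when the nudging ("look-behind") kernel is $1-s$ on the whole ring, the look-ahead factor is positive and the nudging factor has positive derivative.

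## 1. Introduction

Non-local traffic flow models modify the Lighthill-Whitham-Richards model [12, 13] by letting the speed depend on weighted averages of the density. Downstream averages describe the anticipation of drivers (see [2, 3, 5, 7]). Upstream averages, known as "look-behind" or "nudging" terms, were considered in [8, 11].

Karafyllis, Theodosis and Papageorgiou [8] studied a general speed operator on a ring-road. Their main result [8, Theorem 2.3] gives global existence, uniqueness, persistence of $W^{2,\infty}$ regularity and a maximum principle, for operators that can be approximated smoothly on grids. The proof uses a finite difference scheme, estimates for the difference quotients up to second order, two compactness arguments, identification of the limits, and an energy estimate for uniqueness. A further long computation verifies the grid conditions for the model with nudging [8, Theorem 2.4].

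For speeds given by convolutions, a shorter route is offered by characteristics and fixed-point arguments (see [3, 5, 10], and [4] for periodic systems with smooth kernels). The work closest to ours is that of Bressan and Shen [3, Section 2], who treat a look-ahead model on the line. They freeze the speed in the conservation law and obtain a sup-norm contraction on a set of Lipschitz functions for a short time. They then prove a maximum principle by examining almost extremal points, and extend the solution over a sequence of time intervals. Higher regularity is left to a further differentiation of the equation. The same three stages (local solution, maximum principle, continuation) appear in [5]. They are needed because the iterates of the frozen conservation law may leave the range of the initial density.

The present paper uses an iteration that never leaves this range. For a suitable constant $\kappa>0$, we write the conservation law $\rho_t+(\rho v)_x=0$ as

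$$\rho_t+v\rho_x+\kappa\rho=\kappa r,\qquad r=\rho-\kappa^{-1}\rho v_x, \tag{1.1}$$

and freeze both $v$ and $r$. The hypotheses force $r$ to obey the same lower and upper bounds as $\rho$, and the solution of the frozen problem is an average of values of $r$ and of the initial density. Hence no local theory, separate maximum principle or continuation argument is required. We obtain:

(i) existence, uniqueness and the maximum principle for positive periodic $W^{2,\infty}$ data, under the inequalities of Definition 2.1 on the speed operator (Theorem 2.2);

(ii) Theorems 2.3 and 2.4 of [8] at full strength, with some of their hypotheses removed (Theorems 2.3 and 2.4 below);

(iii) exponential decay in the sup norm for all such data, for the whole-ring nudging kernel of [8] with a positive look-ahead factor and a nudging factor with positive derivative (Theorem 3.1).

The ingredients have a history. Adding a linear term to both sides of an equation is classical in monotone iteration [14], and our averaging formula is a continuous-time counterpart of the convex combinations in the scheme of [8]. Contraction in a weak norm on a set bounded in a strong norm is standard for hyperbolic equations [9], and the exponentially weighted norm is due to Bielecki [1]. Our contribution is to combine these devices for the present problem. No result of [8] is used in the proofs.

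Section 2 contains the model and the existence and uniqueness results, and Section 3 the stability results. Section 4 contains the proofs, and Section 5 closes the paper with some remarks.

**Notation.**

* $\mathbb R_+=[0,+\infty)$, and "periodic" means periodic in $x$ with period 1. Subscripts $t,x$ denote partial derivatives, and $\rho[t]$ is the function $x\mapsto\rho(t,x)$.
* $Per$ is the set of continuous, positive, periodic functions on $\mathbb R$, and $Per[m,M]$ is the subset of those with values in $[m,M]$.
* $\|\cdot\|$ is the essential sup norm on $\mathbb R$, and $|\cdot|_\infty$ is the maximum norm of a vector. Derivatives that are not classical are taken in the sense of distributions. A bound $\|u^{(k)}\|\le b$ is preserved under uniform limits.
* A periodic function $u$ belongs to $W^{2,\infty}$ if it is $C^1$ with Lipschitz derivative. The Lipschitz constant of $u'$ is then $\|u''\|$.

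## 2. Non-Local Traffic Flow Models on a Ring-Road

We study the initial-value problem

$$\rho_t+(\rho v)_x=0,\qquad v[t]=K(\rho[t]),\qquad \rho[0]=\rho_0, \tag{2.1}$$

where $\rho$ is the density, $v$ is the speed, and $K$ maps $Per$ into the periodic $C^1$ functions. The main example is the speed law with nudging,

$$K(\rho)(x)=f\left(\int_0^\eta\omega(s)\rho(x+s)\,ds\right)g\left(\int_0^\zeta\tilde\omega(s)\rho(x-s)\,ds\right). \tag{2.2}$$

**Definition 2.1:** *The operator $K$ is* admissible *if for all $0<m\le M$ there are a constant $c>0$ and a non-decreasing function $W:\mathbb R_+\to\mathbb R_+$ such that all $\rho,\sigma\in Per[m,M]$ satisfy*

$$-c(M-\rho)\le K(\rho)'\le c(\rho-m), \tag{2.3}$$

$$\|K(\rho)-K(\sigma)\|\le c\|\rho-\sigma\|,\qquad \|K(\rho)'-K(\sigma)'\|\le c\|\rho-\sigma\|, \tag{2.4}$$

*and, whenever $\rho\in W^{2,\infty}$,*

$$\|K(\rho)''\|\le c(1+\|\rho'\|),\qquad \|K(\rho)'''\|\le W(\|\rho'\|)+c\|\rho''\|. \tag{2.5}$$

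**Theorem 2.2:** *Let $K$ be admissible and let $\rho_0\in W^{2,\infty}\cap Per$. Then (2.1) has exactly one solution $\rho\in C^1(\mathbb R_+\times\mathbb R)$ with $\rho[t]\in W^{2,\infty}\cap Per$ for all $t\ge0$. This solution satisfies*

$$\min\rho_0\le\rho(t,x)\le\max\rho_0\quad\text{for all }t\ge0,\ x\in\mathbb R. \tag{2.6}$$

The hypotheses of [8] are formulated on grids. For an integer $N>2$, put $h=1/N$ and regard $z\in\mathbb R^N$ as an $N$-periodic sequence. Let $z^{(i)}=(z_i,\dots,z_{i+N-1})$ and $\Delta z_i=(z_{i+1}-z_i)/h$. Let $P_Nz$ be the periodic piecewise linear interpolant with value $z_i$ at $ih$.

**Theorem 2.3:** *Let $K$ be continuous with respect to the sup norm. Suppose that there are maps $K_N:\mathbb R^N\to\mathbb R$, constants $L,c_0,C,S\ge0$ and non-decreasing functions $\gamma,\Gamma,W_0:\mathbb R_+\to\mathbb R_+$ such that the numbers $k_i(z):=K_N(z^{(i)})$ satisfy*

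$$|k_i(z)-k_i(\tilde z)|\le L|z-\tilde z|_\infty, \tag{2.7}$$

$$|\Delta k_i(z)-\Delta k_i(\tilde z)|\le\Gamma(M)\left(|z-\tilde z|_\infty+h\right), \tag{2.8}$$

$$-c_0(M-z_i)\le\Delta k_i(z)\le c_0(z_i-m), \tag{2.9}$$

$$|\Delta^2k_i(z)|\le\gamma(M)+C|\Delta z|_\infty, \tag{2.10}$$

$$|\Delta^3k_i(z)|\le W_0(M+|\Delta z|_\infty)+C|\Delta^2z|_\infty, \tag{2.11}$$

$$|K(P_Nz)(ih)-k_i(z)|\le hSM, \tag{2.12}$$

*for all $N>2$, $0<m\le M$, $z,\tilde z\in[m,M]^N$ and all $i$. Then $K$ is admissible, and the conclusions of Theorem 2.2 hold for every $\rho_0\in W^{2,\infty}\cap Per$.*

**Theorem 2.4:** *Let $\eta,\zeta>0$, and let $f,g\in C^3(\mathbb R_+)$ be non-negative with $f'\le0\le g'$. Let $\omega:[0,\eta]\to\mathbb R_+$ and $\tilde\omega:[0,\zeta]\to\mathbb R_+$ be non-increasing. Then the operator (2.2) is admissible, and the conclusions of Theorem 2.2 hold for every $\rho_0\in W^{2,\infty}\cap Per$.*

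**Remarks: (i)** Conditions (2.7)–(2.12) are conditions (2.8)–(2.13) of [8], applied to the cyclic shifts of $z,\tilde z$ and divided by the appropriate powers of $h$. Thus Theorem 2.3 contains [8, Theorem 2.3]. That theorem also assumes sign conditions and a uniform upper bound for $K$ and $K_N$, and two integral inequalities [8, (2.6)]. These assumptions are not needed.

**(ii)** Theorem 2.4 contains [8, Theorem 2.4]. There it is also assumed that $\eta,\zeta\le1$, that $g\ge1$, that the kernels are $C^1$, and that $f,g$ are bounded together with three derivatives.

## 3. Stabilization by Means of Nudging

In this section we consider the feedback law proposed in [8]:

$$\zeta=1,\qquad\tilde\omega(s)=1-s,\qquad f>0,\qquad g'>0. \tag{3.1}$$

For $\rho_0\in W^{2,\infty}\cap Per$ we write $m=\min\rho_0$, $M=\max\rho_0$ and $\rho^*=\int_0^1\rho_0\,dx$, and $\rho$ denotes the solution of (2.1), (2.2).

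**Theorem 3.1 (Decay in the Sup Norm):** *Assume the hypotheses of Theorem 2.4 and (3.1). Then, for every $\rho_0\in W^{2,\infty}\cap Per$ and $t\ge0$,*

$$\|\rho[t]-\rho^*\|\le e^{-\lambda t}\|\rho_0-\rho^*\|,\qquad\lambda:=m\,f\left(M\int_0^\eta\omega\,ds\right)\min_{[m/2,\,M/2]}g'>0. \tag{3.2}$$

For completeness we also recover the $L^2$ estimate of [8, Theorem 3.2]. Define

$$I_1=\left[m,\ \min(\rho^*/\eta,M)\right],\qquad I_2=\left[\tfrac12\max(2\rho^*-M,m),\ \tfrac12\min(2\rho^*-m,M)\right].$$

**Theorem 3.2 (Decay in the $L^2$ Norm, [8]):** *In the setting of Theorem 3.1, let $\eta\le1$ and $\omega\equiv1/\eta$ on $[0,\eta]$. Suppose that*

$$\theta:=\min_{I_1}f\,\min_{I_2}g'-\frac1{2\eta}\left(\max_{I_1}|f'|\,\max_{I_2}g-\min_{I_1}|f'|\,\min_{I_2}g\right)>0. \tag{3.3}$$

*Then, for all $t\ge0$,*

$$\int_0^1(\rho(t,x)-\rho^*)^2dx\le\frac Mm\,e^{-2m\theta t}\int_0^1(\rho_0(x)-\rho^*)^2dx. \tag{3.4}$$

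**Remarks: (i)** Condition (3.3) is condition (3.2) of [8], and it restricts the oscillation of $\rho_0$. Theorem 3.1 has no such restriction. It does not imply (3.4), whose right-hand side involves only the $L^2$ size of the initial deviation.

**(ii)** The entropy argument for Theorem 3.2 is that of [8], and we claim no novelty for it. Exponential stability for a look-ahead model without nudging is studied in [7].

## 4. Proofs of Main Results

We use Banach's fixed-point theorem, Gronwall's inequality and the following textbook facts about characteristics (see [6, Chapter V]). Let $v$ and $v_x$ be continuous and bounded on $[0,T]\times\mathbb R$. Then the solution $X(s)=X(s;t,x)$ of $dX/ds=v(s,X)$, $X(t)=x$, exists on $[0,T]$, is unique, and is $C^1$ in $(s,t,x)$. Moreover,

$$J(s):=X_x(s;t,x)=\exp\left(-\int_s^tv_x(\tau,X(\tau))\,d\tau\right),\qquad X_t+v(t,x)X_x=0. \tag{4.1}$$

If $w$ is $C^1$ and $w_t+vw_x+\kappa w=F$, then integrating the derivative of $e^{\kappa s}w(s,X(s))$ gives

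$$w(t,x)=e^{-\kappa t}w(0,X(0))+\int_0^te^{-\kappa(t-s)}F(s,X(s))\,ds. \tag{4.2}$$

**Proof of Theorem 2.2:** Fix $T>0$ and $0<m\le M$ with $\rho_0\in Per[m,M]$. Take $c,W$ from Definition 2.1 and set $\kappa:=cM$. Let $\mathcal C$ be the set of continuous periodic functions $\sigma:[0,T]\times\mathbb R\to[m,M]$. With $\sigma\in\mathcal C$ we associate

$$v[t]:=K(\sigma[t]),\qquad r:=\sigma-\kappa^{-1}\sigma v_x,$$

and the linear problem

$$u_t+vu_x+\kappa u=\kappa r,\qquad u[0]=\rho_0. \tag{4.3}$$

By (2.4), the functions $v,v_x,r$ are continuous. For $u=\sigma$, problem (4.3) is exactly (2.1). Guided by (4.2), we define

$$(\Phi\sigma)(t,x):=e^{-\kappa t}\rho_0(X(0))+\int_0^t\kappa e^{-\kappa(t-s)}r(s,X(s))\,ds. \tag{4.4}$$

*Step 1: $\Phi$ maps $\mathcal C$ into $\mathcal C$.* We have $\sigma-r=(\sigma/M)(v_x/c)$ with $0<\sigma/M\le1$. Hence (2.3) gives $-(M-\sigma)\le\sigma-r\le\sigma-m$, as well as $|v_x|\le c(M-m)$. Therefore

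$$m\le r\le M,\qquad|v_x|\le\kappa. \tag{4.5}$$

The weights in (4.4) are positive and have total mass 1, so $m\le\Phi\sigma\le M$. The function $\Phi\sigma$ is continuous, and it is periodic because $X(s;t,x+1)=X(s;t,x)+1$.

*Step 2: $\Phi$ preserves bounds on two derivatives.* Put

$$\mathcal S:=\left\{\sigma\in\mathcal C:\ \|\sigma_x[t]\|\le b_1e^{b_1t}\ \text{ and }\ \|\sigma_{xx}[t]\|\le b_2e^{b_2t}\ \text{ for all }t\in[0,T]\right\},$$

where $b_1:=\|\rho_0'\|+\kappa(T+3)$ and $b_2$ is chosen below. Write $Y:=b_1e^{b_1T}$. Let $\sigma\in\mathcal S$ and $u=\Phi\sigma$. We have

$$\kappa r_x=(\kappa-v_x)\sigma_x-\sigma v_{xx},\qquad\kappa r_{xx}=(\kappa-v_x)\sigma_{xx}-2\sigma_xv_{xx}-\sigma v_{xxx}.$$

Thus (2.5) and (4.5) give

$$\|r_x[t]\|\le1+3b_1e^{b_1t},\qquad\|r_{xx}[t]\|\le R+3b_2e^{b_2t}, \tag{4.6}$$

where $R:=\kappa^{-1}\left(2cY(1+Y)+MW(Y)\right)$. Since $r_{xx}$ is bounded, $r_x$ is the uniform limit of the difference quotients of $r$, so it is continuous in $(t,x)$. Hence $u$ is $C^1$, and it solves (4.3) by the second identity in (4.1). Moreover,

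$$u_x(t,x)=e^{-\kappa t}\rho_0'(X(0))J(0)+\int_0^t\kappa e^{-\kappa(t-s)}r_x(s,X(s))J(s)\,ds. \tag{4.7}$$

Since $0<J(s)\le e^{\kappa(t-s)}$ for $s\le t$, we get

$$\|u_x[t]\|\le\|\rho_0'\|+\kappa\int_0^t(1+3b_1e^{b_1s})\,ds\le b_1\left(1+\int_0^tb_1e^{b_1s}ds\right)=b_1e^{b_1t}.$$

Next we estimate the Lipschitz constant of (4.7) in $x$. By (4.1) and $|v_{xx}|\le c(1+Y)$, the Lipschitz constant of $J(s)$ is at most $cT(1+Y)e^{2\kappa T}$. If $\varphi$ is $\rho_0$ or $r[s]$, then $\|\varphi'\|\le1+3Y$. Thus $\varphi'(X(s))J(s)$ has Lipschitz constant at most $e^{2\kappa T}(\|\varphi''\|+Q)$, where $Q:=cT(1+Y)(1+3Y)$. The constants $R$ and $Q$ do not involve $b_2$, so we may choose

$$b_2:=e^{2\kappa T}\left(\|\rho_0''\|+Q+\kappa T(R+Q)+3\kappa\right).$$

Then (4.6) and (4.7) give

$$\|u_{xx}[t]\|\le e^{2\kappa T}\left(\|\rho_0''\|+Q+\kappa\int_0^t(R+Q+3b_2e^{b_2s})\,ds\right)\le b_2\left(1+\int_0^tb_2e^{b_2s}ds\right)=b_2e^{b_2t}.$$

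Consequently $\Phi(\mathcal S)\subseteq\mathcal S$.

*Step 3: Comparison of two solutions.* Let $\sigma,\bar\sigma\in\mathcal C$, and let $u,\bar u$ be periodic $C^1$ solutions of the corresponding problems (4.3). The difference $w=u-\bar u$ vanishes at $t=0$ and satisfies

$$w_t+vw_x+\kappa w=(\kappa-v_x)(\sigma-\bar\sigma)-\bar\sigma(v_x-\bar v_x)-(v-\bar v)\bar u_x.$$

By (2.4), (4.5) and (4.2),

$$\|u[t]-\bar u[t]\|\le\left(3\kappa+c\max|\bar u_x|\right)\int_0^t\|\sigma[s]-\bar\sigma[s]\|\,ds. \tag{4.8}$$

*Step 4: Conclusion.* For existence, take $m=\min\rho_0$, $M=\max\rho_0$ and $D:=3\kappa+cY$. The set $\mathcal S$ contains the constant $m$ and is closed under uniform limits. It is therefore complete for the distance $\max_{t\in[0,T]}e^{-2Dt}\|\sigma[t]-\bar\sigma[t]\|$. By (4.8), $\Phi$ is a contraction of $\mathcal S$ with constant $1/2$. Its fixed point $\rho$ is $C^1$ and solves (2.1) on $[0,T]$ by Step 2. Membership in $\mathcal S$ gives $\rho[t]\in W^{2,\infty}\cap Per$ and (2.6).

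For uniqueness, let $\rho,\bar\rho$ be positive periodic $C^1$ solutions on $[0,T]$, and choose $0<m\le M$ so that both belong to $\mathcal C$. Apply (4.8) with $u=\sigma=\rho$ and $\bar u=\bar\sigma=\bar\rho$. Gronwall's inequality gives $\rho=\bar\rho$. In particular, the solutions constructed for different $T$ agree, and they define the global solution. $\triangleleft$

**Proof of Theorem 2.3:** Let $\rho,\sigma\in Per[m,M]$, and set $z_i=\rho(ih)$, $\tilde z_i=\sigma(ih)$. Since $P_Nz\to\rho$ uniformly as $N\to\infty$, the continuity of $K$ and (2.12) give

$$\max_i|k_i(z)-K(\rho)(ih)|\to0.$$

The same holds for $\tilde z$ and $\sigma$. For smooth periodic $\psi$ and $j=0,1,2,3$, summation by parts therefore yields

$$h\sum_{i=0}^{N-1}\Delta^jk_i(z)\,\psi(ih)\ \longrightarrow\ (-1)^j\int_0^1K(\rho)\,\psi^{(j)}dx, \tag{4.9}$$

and likewise for $\tilde z$ and $\sigma$. We also have $|z-\tilde z|_\infty\le\|\rho-\sigma\|$ and, if $\rho\in W^{2,\infty}$, $|\Delta z|_\infty\le\|\rho'\|$ and $|\Delta^2z|_\infty\le\|\rho''\|$.

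Insert these bounds in (2.7)–(2.11), and read each bound on an absolute value as two one-sided inequalities. Multiply by $h\psi(ih)$ with $\psi\ge0$, sum over $i$, and let $N\to\infty$. By (4.9), the inequalities pass to the limit in the sense of distributions: (2.9) gives (2.3), (2.7)–(2.8) give (2.4), and (2.10)–(2.11) give (2.5). One may take

$$c=1+\max\{L,\Gamma(M),c_0,\gamma(M),C\},\qquad W(p)=W_0(M+p).$$

Inequality (2.3) holds pointwise because its terms are continuous. $\triangleleft$

**Proof of Theorem 2.4:** Write (2.2) as $K(\rho)=f(a)g(b)$, where $a(x),b(x)$ are the two integrals. The kernels are non-negative and non-increasing. Hence there are finite non-negative measures $\mu$ on $[0,\eta]$ and $\nu$ on $[0,\zeta]$ with $\omega(s)=\mu([s,\eta])$ and $\tilde\omega(s)=\nu([s,\zeta])$ almost everywhere. Denote their masses by $|\mu|,|\nu|$. By Fubini's theorem,

$$a(x)=\int\left(\int_x^{x+y}\rho(s)\,ds\right)d\mu(y),\qquad b(x)=\int\left(\int_{x-y}^x\rho(s)\,ds\right)d\nu(y).$$

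Thus $a,b$ are $C^1$, and

$$K(\rho)'(x)=\alpha(x)\int\big(\rho(x)-\rho(x+y)\big)\,d\mu(y)+\beta(x)\int\big(\rho(x)-\rho(x-y)\big)\,d\nu(y), \tag{4.10}$$

where $\alpha:=-f'(a)g(b)\ge0$ and $\beta:=f(a)g'(b)\ge0$. For $\rho\in Per[m,M]$, the functions $\alpha,\beta$ are bounded uniformly in $\rho$, and both integrands lie between $-(M-\rho(x))\le0$ and $\rho(x)-m\ge0$. This proves (2.3).

Each component of $Z:=(a,b,a',b')$ is the convolution of $\rho$ with a fixed finite signed measure. Hence $Z$ is linear in $\rho$, and $\|Z^{(j)}\|\le C_1\|\rho^{(j)}\|$ for $j=0,1,2$ and some constant $C_1$. For $\rho\in Per[m,M]$, the values of $Z$ lie in the box $[0,C_1M]^2\times[-C_1M,C_1M]^2$. On this box,

$$K(\rho)=f(a)g(b)\qquad\text{and}\qquad K(\rho)'=f'(a)g(b)\,a'+f(a)g'(b)\,b'$$

are $C^2$ functions of $Z$. The mean value theorem gives (2.4). The chain rule gives

$$\|K(\rho)''\|\le C_2\|\rho'\|,\qquad\|K(\rho)'''\|\le C_2\left(\|\rho'\|^2+\|\rho''\|\right),$$

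with $C_2$ independent of $\rho\in W^{2,\infty}\cap Per[m,M]$. This proves (2.5). $\triangleleft$

**Proof of Theorem 3.1:** Put $w=\rho-\rho^*$. Under (3.1), $\nu$ is Lebesgue measure on $[0,1]$, and $\int_0^1\rho[t]\,dx=\rho^*$ by (2.1). Thus (4.10) reads

$$v_x=\alpha\int\big(w(t,x)-w(t,x+y)\big)\,d\mu(y)+\beta w. \tag{4.11}$$

By (2.6) we have $a\le M\int_0^\eta\omega\,ds$ and $m/2\le b\le M/2$, so $\rho\beta\ge\lambda$. Choose a constant $\kappa\ge\sup\rho\,(\alpha|\mu|+\beta)$. Then

$$w_t+vw_x+\kappa w=\big(\kappa-\rho\alpha|\mu|-\rho\beta\big)w+\rho\alpha\int w(t,x+y)\,d\mu(y).$$

The weights on the right are non-negative, with total mass $\kappa-\rho\beta\le\kappa-\lambda$. By (4.2),

$$e^{\kappa t}\|w[t]\|\le\|w[0]\|+(\kappa-\lambda)\int_0^te^{\kappa s}\|w[s]\|\,ds,$$

and Gronwall's inequality gives (3.2). $\triangleleft$

**Proof of Theorem 3.2:** Following [8], let $V(t)=\int_0^1\left(\rho\ln(\rho/\rho^*)-w\right)dx$, where $w=\rho-\rho^*$. Taylor's formula and (2.6) give

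$$\frac1{2M}\int_0^1w^2dx\le V\le\frac1{2m}\int_0^1w^2dx. \tag{4.12}$$

By (2.6) and conservation of mass, $a\in I_1$. Also $b\in I_2$, because both $b$ and $\rho^*-b=\int_0^1s\,\rho(t,x-s)\,ds$ lie in $[m/2,M/2]$.

Here $\mu$ is the point mass at $\eta$ with weight $1/\eta$. Write $w_\eta(t,x)=w(t,x+\eta)$. Two integrations by parts give $\dot V=\int_0^1v\rho_x\,dx=-\int_0^1wv_x\,dx$. Using (4.11), the inequality $2w(w_\eta-w)\le w_\eta^2-w^2$ and periodicity, we obtain

$$\dot V\le\frac1{2\eta}\int_0^1\alpha\,(w_\eta^2-w^2)\,dx-\int_0^1\beta w^2dx\le-\theta\int_0^1w^2dx\le-2m\theta V.$$

Together with (4.12), this gives (3.4). $\triangleleft$

## 5. Concluding Remarks

The one-sided bounds (2.3) have two roles in the proof of Theorem 2.2. They keep every iterate within the range of the initial density, and they bound $v_x$ independently of the derivatives of the density. The estimates for the derivatives are then linear, so the iteration converges on every finite time interval.

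Theorem 3.1 requires each vehicle to know the density on the whole ring. For a shorter upstream horizon, the last integral in (4.10) is no longer the deviation from the mean density, and our decay argument does not cover that case.
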